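# The Role of Policy-Dependent Sampling in Approximate Policy Iteration with Lookahead and Linear Value Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate policy iteration with least-squares fitting is stable when lookahead and rollout are deep enough. The required depth depends on which states are evaluated. With $d$ features and discount factor $\alpha$, an optimal design of these states brings it down to $D=\log d/(2\log(1/\alpha))$. We determine how much further it can be lowered when the evaluated states and their weights may depend on the last $L$ policies: (i) if rollouts bootstrap from the current estimate, the critical rollout length is $D/(L+1)+O(1)$; (ii) with unlimited memory, a single step suffices and the performance bound does not depend on $d$; and (iii) if rollouts bootstrap from lookahead values, the critical length stays at $D+O(1)$, even with two-step lookahead and the entire policy history. In our counterexamples every policy's value function is exactly representable, yet the iterates are unbounded and the policy loss is as large as possible.

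## 1. Introduction

Planning algorithms for large Markov decision processes (MDPs) evaluate the current policy at a few states and extend the results to the other states by regression. Regression can amplify errors, and repeated amplification can make the iterates diverge. Deep lookahead and long rollouts counteract this by discounting the old estimate before it is reused.

Winnicki, Lubars, Livesay and Srikant (2021) quantify this effect. They prove that $H$-step lookahead with $m$-step rollout is stable when $\alpha^{m+H-1}\delta_{FV}<1$, where $\delta_{FV}$ bounds the sup-norm of the regression operators. Their counterexample shows that a condition of this kind is needed for one particular set of evaluated states. Their algorithm, however, allows the set to change at every iteration, and in practice it changes with the policy.

We ask how far their condition can be improved by making the best use of this freedom. The best guarantee we know for arbitrary MDPs and features combines their argument with the design of Kiefer and Wolfowitz (1960). This gives $\delta_{FV}\le\sqrt d$, and hence the condition $m+H-1>D$.

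The answer turns on the vector from which rollouts bootstrap. Following Efroni et al. (2019), Winnicki et al. use the lookahead values $T^{H-1}J_k$. In an appendix they also treat rollouts from the estimate $J_k$ itself, under the more demanding condition $\alpha^m\delta_{FV}<1$. We call these the *backed-up* and *plain* versions. When sampling can follow the policy, their ranking is reversed.

We prove the following.

- For the plain version, memory and rollout length trade off multiplicatively. Remembering $L$ policies gives stability when $m(L+1)>D$, and a counterexample matches this up to an additive constant in $m$ (Theorems 1 and 2).
- With unlimited memory, $\delta_{FV}$ can be replaced by any constant greater than one, in both the stability condition and the performance bound (Theorem 3).
- For the backed-up version with $H\ge2$, no use of the policy history improves on $m+H-1>D$ by more than an additive constant (Theorem 4).

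### 1.1. Other Related Work

Tsitsiklis and Van Roy (1996) give the classical example of divergence under least squares. For a single policy, sampling from its stationary distribution restores stability (Tsitsiklis and Van Roy 1997), and Lim and Lee (2025) bound the rollout length needed under other fixed distributions. For control, de Farias and Van Roy (2000) study fixed points under policy-dependent weights. Meyn (2023) and Liu, Xie and Zhang (2025) prove boundedness of linear Q-learning under suitable parameter-dependent exploration. Their results concern incremental updates, rather than complete least-squares fits.

Lattimore, Szepesvári and Weisz (2020) use optimal designs in approximate policy iteration. They and Du et al. (2020) use nearly orthogonal features to obtain $\sqrt d$ amplification, and our counterexamples borrow that idea. Our choice of weights is related to Lawson's (1961) representation of uniform approximation as weighted least squares. We are not aware of earlier bounds relating rollout length to the number of policies seen by the sampler.

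## 2. Preliminaries

Consider a finite MDP with states $\mathcal S$, rewards in $[0,1]$ and discount factor $\alpha\in(0,1)$. The number of actions may vary between states. A deterministic policy $\mu$ has reward vector $r_\mu$, transition matrix $P_\mu$ and value function $J^\mu$. We write $J^*$ for the optimal value function and
$$T_\mu J=r_\mu+\alpha P_\mu J,\qquad TJ=\max_\mu T_\mu J .$$

The feature matrix $\Phi\in\mathbb R^{|\mathcal S|\times d}$ has rows $\phi(s)^\top$, rank $d$ and column space $V$. An *instance* is an MDP together with $\Phi$. It is *realizable* if $J^\mu\in V$ for every $\mu$.

A *design* is a probability vector $w$ on $\mathcal S$ for which $\Sigma_w=\Phi^\top\mathrm{diag}(w)\Phi$ is invertible. Weighted least squares applies the matrix
$$M_w=\Phi\Sigma_w^{-1}\Phi^\top\mathrm{diag}(w),$$
which is the orthogonal projection onto $V$ in $L^2(w)$.

For a matrix $Y$, let $\|Y\|_{2,\infty}$ be the largest Euclidean norm of a row. If $P$ is stochastic, then
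$$\|PY\|_{2,\infty}\le\|Y\|_{2,\infty},\qquad \|Y\theta\|_\infty\le\|Y\|_{2,\infty}\|\theta\|_2. \tag{1}$$
The all-ones vector is $\mathbf 1$, and $e_j$ is the $j$th unit vector.

## 3. Approximate Policy Iteration With Policy-Dependent Sampling

### 3.1. The Algorithm

**Algorithm 1.** Start from $J_0\in V$. For $k=0,1,\dots$:

1. At each state $s$, let $\mu_{k+1}$ maximize the *lookahead value* $r(s,a)+\alpha\sum_{s'}P_{ss'}(a)(T^{H-1}J_k)(s')$. Ties go to the first action.
2. Form the target $y_k=T^m_{\mu_{k+1}}J_k$ (plain version) or $y_k=T^m_{\mu_{k+1}}T^{H-1}J_k$ (backed-up version).
3. Choose a design $w_k$ and set $J_{k+1}=M_{w_k}y_k$.

The two versions coincide when $H=1$. Taking $w_k$ uniform on a set $\mathcal D_k$ gives the noiseless algorithms of Winnicki et al.

A *rule with memory $L$* chooses $w_k$ as a deterministic function of $k$ and of the last $L$ policies $\mu_{k+1},\dots,\mu_{k-L+2}$, as far as these exist. We allow $L=\infty$. The function may depend arbitrarily on the instance and on $\alpha,m,H$.

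A rule is *stabilizing* if $(J_k)$ is bounded for every $J_0\in V$. An instance *defeats* a rule if, for some $J_0\in V$,
$$\sup_k\|J_k\|_\infty=\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\|J^*-J^{\mu_k}\|_\infty=\frac1{1-\alpha}.$$

### 3.2. Counterexample

We first limit what finite memory can achieve.

**Theorem 1.** *Consider the plain version with $m>H$ and $1\le L<\infty$. If*
$$\alpha^{m(L+1)}\sqrt d\ \ge\ 20\sqrt{L+1},$$
*then one realizable instance with $d$ features defeats every rule with memory $L$.*

The proof is in Appendix D. In the instance, a policy selects a bounded pattern of values, which then passes through $L$ layers of states. By the time the pattern is fitted, the rule has forgotten which one was selected. The fit amplifies it by a factor of order $\sqrt{d/(L+1)}$, and this happens once every $L+1$ iterations.

### 3.3. Least Squares With Vector-Valued Targets

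A rule does not observe $J_k$. In the plain version, however, the recent policies tell it how the target depends on an earlier iterate. It therefore needs one design that works for a whole linear family of targets.

**Proposition 1.** *For every matrix $Y$ with rows indexed by $\mathcal S$ and every $\kappa>1$, there is a design $w$ such that*
$$\|M_wY\|_{2,\infty}\le\kappa\|Y\|_{2,\infty}.$$

The proof is in Appendix A. The factor $\kappa$ depends neither on $d$ nor on the number of columns of $Y$.

### 3.4. Trading Rollout for Memory

Proposition 1 lets the rule pay the factor $\sqrt d$ only once in every $L+1$ iterations.

**Theorem 2.** *Consider the plain version. Let $0\le L<\infty$ and $\alpha^{m(L+1)}\sqrt d<\beta<1$. For every instance with $d$ features, there are a rule with memory $L$ and a constant $c$ such that, for all $J_0\in V$ and $k\ge0$,*
$$\|J_k\|_\infty\le c\left(1+\beta^{\lfloor k/(L+1)\rfloor}\|J_0\|_\infty\right).$$

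With unlimited memory, the dimension also disappears from the performance bound. Let $\epsilon_{app}=\max_\mu\min_{J\in V}\|J-J^\mu\|_\infty$.

**Theorem 3.** *Consider the plain version with any $m,H\ge1$, and let $1<\kappa<\alpha^{-m}$. For every instance there is a stabilizing rule with unlimited memory such that, for all $J_0\in V$,*
$$\limsup_{k\to\infty}\|J^*-J^{\mu_k}\|_\infty\le\frac{2\alpha^H}{(1-\alpha)(1-\alpha^H)}\left(\epsilon_{app}+\frac{\kappa\tau}{1-\kappa\alpha^m}\right),$$
*where $\tau=\alpha^m/(1-\alpha)+2\epsilon_{app}$.*

Both proofs are in Appendix B.

Theorems 1 and 2 identify $m(L+1)$ as the effective depth of the plain version. Seeing only the current policy already halves the required rollout, since the condition becomes $\alpha^md^{1/4}<1$. Theorem 3 has the form of the bound of Winnicki et al. for the plain version, with $\kappa$ in place of $\delta_{FV}$.

**Remark 1.** These rules use the full model and a fixed-point theorem. They establish what sampling can achieve, and we do not claim that they are efficient.

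**Remark 2.** In a lower bound, the bad $J_0$ must depend on the rule. A rule built for a known $J_0$ can compute every target. Proposition 1, applied to one column, then keeps the iterates bounded in either version.

## 4. Extension to Lookahead Backups

We now consider the backed-up version and write $n=m+H-1$. The Kiefer–Wolfowitz design $\nu$ has $\|M_\nu\|_\infty\le\sqrt d$ (Appendix B). Since $\|y_k\|_\infty\le\alpha^n\|J_k\|_\infty+1/(1-\alpha)$, this fixed design is stabilizing when $\alpha^n\sqrt d<1$. Policy feedback improves this condition by at most a constant factor.

**Theorem 4.** *Consider the backed-up version with $H\ge2$ and $m\ge1$.*

*(a) If $\alpha^n\sqrt d\ge50$, then one realizable instance with $d$ features defeats every rule in which $w_k$ is a function of $\mu_{k+1}$ alone.*

*(b) There is an absolute constant $C$ such that, if $\alpha^n\sqrt d\ge C$, then one realizable instance with $d$ features defeats every rule with unlimited memory.*

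The proof is in Appendix E. It gives $C=200\cdot1500^4$, which we have not tried to optimize.

In both instances, the decisions that cause amplification are made inside $T^{H-1}$, and the policy never changes. Part (b) is harder because a time-dependent rule can suppress the unstable directions one after another. We prevent this by constructing a branching family of diverging trajectories that the rule cannot exhaust.

**Remark 3.** Suppose the rule also sees the inner policies $\pi_i$ in $T^{H-1}J_k=T_{\pi_1}\cdots T_{\pi_{H-1}}J_k$. The proof of Theorem 2 then applies with $P_k=P_{\mu_{k+1}}^mP_{\pi_1}\cdots P_{\pi_{H-1}}$ and with $n$ in place of $m$. The cost of backups thus comes from decisions that are hidden from the sampler.

To summarize, let $m^*$ be the least positive integer such that, for all $m\ge m^*$, every instance with $d$ features has a stabilizing rule with memory $L$. The theorems give the following values, where $O(1)$ depends only on $\alpha$ and $H$.

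| Memory | Plain version | Backed-up version, $H\ge2$ |
|---|---|---|
| $1\le L<\infty$ | $\dfrac{\log d}{2(L+1)\log(1/\alpha)}+O(1)$ | $\dfrac{\log d}{2\log(1/\alpha)}+O(1)$ |
| $L=\infty$ | $1$ | $\dfrac{\log d}{2\log(1/\alpha)}+O(1)$ |

## 5. Conclusion

The known stability condition treats lookahead and rollout as interchangeable. They are not interchangeable once sampling can follow the policy. With plain rollouts, remembered policies substitute for depth, to the point where one step suffices. A single step of backed-up lookahead removes this benefit in the worst case.

Several questions remain open:

- Theorem 1 does not cover $m\le H$, which includes fitted value iteration.
- Our lower bounds use deterministic rules, worst-case initial conditions and a number of actions polynomial in $d$. Randomized rules and small action sets need separate study.
- It would be useful to approximate the weights of Proposition 1 from simulations, and to treat regression by a few gradient steps.

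## Appendix A. Proof of Proposition 1

Let $\Delta$ be the probability simplex on $\mathcal S$. For $u\in\Delta$, define the design
$$w(u)=\kappa^{-2}u+(1-\kappa^{-2})\mathbf 1/|\mathcal S|.$$
Let $g_s(u)$ be the squared norm of row $s$ of $M_{w(u)}Y$. All weights are positive, so $g$ is continuous on $\Delta$.

By Brouwer's theorem, the map sending $u$ to the Euclidean projection of $u+g(u)$ onto $\Delta$ has a fixed point $u$. At this point $\langle g(u),u'-u\rangle\le0$ for all $u'\in\Delta$, so $\max_sg_s(u)=\langle u,g(u)\rangle$. With $w=w(u)$,
$$\max_sg_s(u)\le\kappa^2\sum_sw_sg_s(u)\le\kappa^2\sum_sw_s\|Y_{s,\cdot}\|_2^2\le\kappa^2\|Y\|_{2,\infty}^2.$$
The middle inequality holds because $M_w$ does not increase the $L^2(w)$ norm of any column. ∎

## Appendix B. Proofs of Theorems 2 and 3

The Kiefer–Wolfowitz theorem provides a design $\nu$ with $\phi(s)^\top\Sigma_\nu^{-1}\phi(s)\le d$ for every $s$. Put $X_0=\Phi\Sigma_\nu^{-1/2}$, so that $\|X_0\|_{2,\infty}\le\sqrt d$. The columns of $X_0$ are orthonormal in $L^2(\nu)$. Hence, for every $y$,
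$$M_\nu y=X_0\theta\quad\text{for some }\theta\text{ with }\|\theta\|_2\le\|y\|_\infty. \tag{2}$$
In particular, $\|M_\nu\|_\infty\le\sqrt d$.

Write $P_k=P^m_{\mu_{k+1}}$. Given the policy and design, iteration $k$ is an affine map with linear part $\alpha^mM_{w_k}P_k$.

**Proof of Theorem 2.** Choose $\kappa>1$ with $\alpha^{m(L+1)}\kappa^L\sqrt d\le\beta$. Divide time into blocks of $L+1$ iterations, and use $\nu$ at the first iteration of each block.

If iteration $k$ comes $\ell\in\{1,\dots,L\}$ steps after the start of its block, choose $w_k$ by applying Proposition 1 to $P_kX_{\ell-1}$. Set $X_\ell=M_{w_k}P_kX_{\ell-1}$. Fixing one such choice for each sequence of $\ell$ policies gives a rule with memory $L$.

By (1), $\|X_L\|_{2,\infty}\le\kappa^L\sqrt d$. By (2), the linear part of a complete block sends any $x$ to $\alpha^{m(L+1)}X_L\theta$ for some $\theta$ with $\|\theta\|_2\le\|x\|_\infty$. Its sup-norm is therefore at most $\beta$.

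Only finitely many affine maps occur, since there are finitely many policy sequences of length at most $L+1$. Their offsets and the norms of partial blocks are thus uniformly bounded. Iterating over blocks proves the theorem. ∎

**Proof of Theorem 3.** For each $\mu$, fix $\hat J^\mu\in V$ within $\epsilon_{app}$ of $J^\mu$. Fix any policy $\mu_0$, and let $E_k=J_k-\hat J^{\mu_k}$. Since $M_{w_k}$ fixes $V$,
$$E_{k+1}=M_{w_k}(\alpha^mP_kE_k+\xi_k),$$
where
$$\xi_k=\alpha^mP_k(\hat J^{\mu_k}-J^{\mu_{k+1}})+J^{\mu_{k+1}}-\hat J^{\mu_{k+1}}.$$
The vector $\xi_k$ depends only on the policies, and $\|\xi_k\|_\infty\le\tau$.

Write $E_0=X_0\theta$. Then $E_k=X_k\theta+c_k$, where $c_0=0$ and now
$$X_{k+1}=\alpha^mM_{w_k}P_kX_k,\qquad c_{k+1}=M_{w_k}(\alpha^mP_kc_k+\xi_k).$$
Let $\lambda=\sqrt\kappa$ and $Z_k=[\lambda^kX_k,\ c_k]$. Choose $w_k$ by applying Proposition 1, with constant $\lambda$, to
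$$Y_k=[\lambda^{k+1}\alpha^mP_kX_k,\ \ \alpha^mP_kc_k+\xi_k].$$
This matrix is determined by the policy history. Since $Z_{k+1}=M_{w_k}Y_k$,
$$\|Z_{k+1}\|_{2,\infty}\le\lambda\left(\lambda\alpha^m\|Z_k\|_{2,\infty}+\tau\right)\le\kappa\alpha^m\|Z_k\|_{2,\infty}+\kappa\tau .$$
Thus $Z_k$ is bounded and $X_k\to0$. It follows that the rule is stabilizing and that
$$\limsup_k\|J_k-J^{\mu_k}\|_\infty\le\epsilon_{app}+\frac{\kappa\tau}{1-\kappa\alpha^m}. \tag{3}$$

We finish with the standard error recursion (Efroni et al. 2019, Winnicki et al. 2021). Put $\mu=\mu_{k+1}$, $U=T^{H-1}J^{\mu_k}$ and $\eta=2\alpha^H\|J_k-J^{\mu_k}\|_\infty$. The choice of $\mu$ and monotonicity give $T_\mu U\ge TU-\eta\mathbf 1\ge U-\eta\mathbf 1$. Hence
$$J^\mu=T_\mu U+\sum_{i\ge1}(\alpha P_\mu)^i(T_\mu U-U)\ge T^HJ^{\mu_k}-\frac{\eta}{1-\alpha}\mathbf 1.$$
So $\|J^*-J^{\mu_{k+1}}\|_\infty\le\alpha^H\|J^*-J^{\mu_k}\|_\infty+\eta/(1-\alpha)$. Combining this with (3) proves the theorem. ∎

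## Appendix C. Building Blocks for the Counterexamples

### C.1. Features

We use the character sequences underlying Gold (1968) codes. Let $q\ge16$ be a power of two, and let $\chi(x)=(-1)^{\mathrm{Tr}(x)}$ on $\mathbb F_q$. For $i=(a,b)\in\mathbb F_q^2$, define
$$\psi_i=\big(\chi(ax+bx^3)\big)_{x\in\mathbb F_q}\in\mathbb R^q .$$
The coordinate $x=0$ is a constant feature. We need two classical properties:
$$|\langle\psi_i,\psi_j\rangle|\le2\sqrt q\quad(i\ne j), \tag{4}$$
$$\mathbb E\langle\psi_i,\theta\rangle^2=\|\theta\|_2^2,\qquad\mathbb E\langle\psi_i,\theta\rangle^4\le3\|\theta\|_2^4\quad(i\text{ uniform}). \tag{5}$$

For (4), the inner product has the form $S=\sum_x\chi(ax+bx^3)$ with $(a,b)\ne(0,0)$. It vanishes if $b=0$. Otherwise, $\mathrm{Tr}(y)=\mathrm{Tr}(y^2)$ gives
$$S^2=\sum_u\chi(au+bu^3)\sum_x\chi\big(x^2(bu+b^2u^4)\big)\le4q,$$
because $bu+b^2u^4$ has at most four roots.

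For (5), orthogonality of characters gives the second moment. A product of four coordinates has mean zero unless $\sum x_l=\sum x_l^3=0$, in which case it equals one. These two equations imply $(x_1+x_2)(x_1+x_3)(x_2+x_3)=0$. The four indices therefore form two equal pairs, which gives the fourth-moment bound.

Now define
$$G=\frac{\sqrt q}2,\qquad f_j(i)=\frac{\langle\psi_i,\psi_j\rangle}{2\sqrt q},\qquad\sigma_j=f_j-Ge_j .$$
The function $f_j$ is representable, $f_j(j)=G$, and $\|\sigma_j\|_\infty\le1$ by (4). Let $\mathcal I=\mathbb F_q\times\{0,1\}$. Its $2q$ feature vectors span $\mathbb R^q$, since those with $b=0$ are orthogonal.

**Lemma 1.** *Let $M$ be a weighted least-squares operator for the features $\psi_i$, with nonnegative weights $w_i$ and invertible Gram matrix $\Sigma$.*

*(a) If the index set is $\mathcal I$, then some $j\in\mathcal I$ satisfies $(M\sigma_j)(j)\ge G/2$.*

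*(b) If the index set is $\mathbb F_q^2$, then at least a quarter of the indices $j$ satisfy $\|M\sigma_j-Ge_j\|_\infty\le2$. We call these indices good.*

*Proof.* In both cases $M\sigma_j=f_j-GMe_j$.

For (a), the trace of $M$ is $q$, so some $M_{jj}\le1/2$.

For (b), let $E$ consist of the $q^2/4$ indices of smallest weight. By Cauchy–Schwarz and (5),
$$\sum_{i\in E}\langle\psi_i,\theta\rangle^2\le\tfrac{\sqrt3}{2}q^2\|\theta\|_2^2,\qquad\text{so}\qquad\sum_{i\notin E}\psi_i\psi_i^\top\succeq\frac{q^2}8I.$$
For $j\in E$ this gives $\Sigma\succeq w_jq^2I/8$. Therefore $|M_{ij}|=w_j|\psi_i^\top\Sigma^{-1}\psi_j|\le8/q$ for every $i$, and this also holds if $w_j=0$. Hence $\|M\sigma_j-Ge_j\|_\infty\le1+8G/q\le2$. ∎

### C.2. States and Rewards

A state is *blank* if its feature vector is zero. It is *tabular* if its only feature is its own indicator. Features will come in blocks with disjoint supports. The regression then splits into one problem per block, each with an invertible Gram matrix. Every iterate is zero at blank states and fits the target exactly at tabular states.

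To *move to $s$ in $t$ steps* means to follow a new deterministic path through $t-1$ blank, single-action states and then reach $s$. Any unassigned transition probability goes to a blank absorbing state. If a construction has fewer than $d$ features, we add isolated absorbing tabular states with initial value zero.

Each instance has two tabular states $z,z'$, also with initial value zero. State $z'$ is absorbing with reward 1. State $z$ has a *safe* action, with reward 1, leading to $z'$. Its other actions are *unsafe* and lead to the rest of the MDP, from which $z$ and $z'$ cannot be reached. All other rewards are zero.

Every $J^\mu$ is supported on $\{z,z'\}$, so the instance is realizable. Since $0\le J_k(z')\le1/(1-\alpha)$, the lookahead value of the safe action always lies in $[1,1/(1-\alpha)]$. A policy that takes an unsafe action has loss exactly $1/(1-\alpha)$.

## Appendix D. Proof of Theorem 1

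Let $q$ be the largest power of two with $3(L+1)q\le d$. The hypothesis gives $q\ge16$ and
$$\rho:=\alpha^{m(L+1)}\frac{\sqrt q}{8}>\frac{20}{8\sqrt6}>1 .$$

**Registers.** A *register* $R$ is a pair of states $R^+,R^-$ with opposite feature vectors. Its value is $J(R^+)$. We say that $R$ *reads* $R'$ with weight $c$ if each state of $R$ moves to $R'$ in $m$ steps with probability $|c|$, keeping its sign if $c>0$ and reversing it if $c<0$.

Such a read contributes $\pm\alpha^mcJ(R'^+)$ to the target at $R^\pm$. When the two targets are opposite, least squares treats the pair as one state carrying their combined weight.

**The instance.** There are layers $0,\dots,L$. Each contains a register for every $i\in\mathcal I$ and two further registers $\mathsf a,\mathsf b$. In layer 0, register $i$ has features $\pm\psi_i$. Every other register has one private feature, with values $\pm1$. Including $z,z'$, the number of features is $q+4+L(2q+2)\le d$.

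For $1\le\ell\le L$, each register in layer $\ell+1$, taken modulo $L+1$, has one action. It reads the register of the same name in layer $\ell$ with weight 1.

The states of layer 1 have $K=|\mathcal I|^2$ actions. We identify each $u\in\{0,\dots,K-1\}$ with a pair $(i,j)\in\mathcal I^2$, and put $\epsilon=1/(8K^2)$. Action $u=(i,j)$ has the following transitions, all into layer 0:

- Register $s\in\mathcal I$ reads register $i$ with weight $\sigma_j(s)/2$.
- Register $\mathsf a$ reads $\mathsf a$ with weight $\epsilon$.
- Register $\mathsf b$ reads $\mathsf b$ with weight $4K\epsilon$ and reads $\mathsf a$ with weight $-4Ku\epsilon$.
- In addition, every state of layer 1 moves in $H$ steps to $\mathsf b^+$ with probability $2\epsilon u$, and to $\mathsf a^-$ with probability $\epsilon u^2$.

At each state these probabilities sum to at most $5/8$. Finally, for each $i\in\mathcal I$, state $z$ has an unsafe action that moves in $H$ steps to $i^+$ in layer 0.

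**The policies.** Because $H<m$, every reading path is at a blank state after $H$ steps. The lookahead value of $u$ is therefore the same throughout layer 1, namely
$$\alpha^H\epsilon\big(2uJ_k(\mathsf b^+)-u^2J_k(\mathsf a^+)\big), \tag{6}$$
where the registers are those of layer 0.

The $H$-step transitions contribute nothing to the targets in layer 1. At time $m$ they are $m-H$ steps into a reading path, and so at a blank state. All register targets consequently come from reads and occur in opposite pairs.

Suppose that, among the registers, $J_0$ is supported on layer 0. By induction, $J_k$ is supported on layer $k\bmod(L+1)$. Whenever this layer is not 0, all values in (6) tie and $z$ takes the safe action. At these iterations $\mu_{k+1}$ is one fixed policy $\bar\mu$.

**The initial condition.** Fix a rule with memory $L$. At iteration $r(L+1)+L$, its last $L$ policies all equal $\bar\mu$. The design at this iteration is thus the same for every $J_0$ as above. Let $M^{(r)}$ be the resulting regression operator on the $\mathcal I$-registers of layer 0.

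Choose $j_0\in\mathcal I$ arbitrarily. For $r\ge0$, choose $j_{r+1}$ by applying Lemma 1(a) to $M^{(r)}$. Let $u_r$ be the action $(j_r,j_{r+1})$, and put
$$t_r=\sum_{l\ge0}u_{r+l}(4K)^{-l}.$$
Then $0\le t_r-u_r<1/4$ and $t_{r+1}=4K(t_r-u_r)$. Initialize layer 0 with $f_{j_0}$ on $\mathcal I$ and with $(1,t_0)$ on $(\mathsf a,\mathsf b)$.

**Divergence.** Suppose that at iteration $r(L+1)$ the pair $(\mathsf a,\mathsf b)$ in layer 0 holds a positive multiple of $(1,t_r)$. Then (6) is a positive multiple of $t_r^2-(t_r-u)^2$, whose unique maximizer is $u_r$. After $L+1$ iterations the pair holds a positive multiple of $(1,t_{r+1})$. By induction, action $u_r$ is selected in cycle $r$ for every $r$.

Let $x_r$ be the values of the $\mathcal I$-registers of layer 0 at iteration $r(L+1)$. The fits in layers $1,\dots,L$ are exact, so
$$x_{r+1}=\tfrac12\alpha^{m(L+1)}x_r(j_r)\,M^{(r)}\sigma_{j_{r+1}}.$$
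Lemma 1(a) gives $x_{r+1}(j_{r+1})\ge\rho\,x_r(j_r)$, so the iterates are unbounded. For all large $r$ we have $\alpha^Hx_r(j_r)>1/(1-\alpha)$, and $\mu_{r(L+1)+1}$ takes an unsafe action. ∎

## Appendix E. Proof of Theorem 4

Let $q$ be the largest power of two with $3q\le d$. In both parts $q\ge16$ and $G>\sqrt d/5$.

A *bank* is a set of $q^2$ states with its own copy of the features $\psi_i$. Each bank state has one action, which moves in $n-1$ steps to a private blank state called its *hub*. Hub actions lead directly to bank states or to the blank absorbing state. State $z$ has one unsafe action, which moves to a fixed hub in $H-1$ steps. We use at most two banks, and hence at most $2q+2\le d$ features.

Since $H\ge2$, the innermost of the $n$ operators in $T_\mu^mT^{H-1}$ is $T$. The target at a bank state $s$ is therefore
$$y_k(s)=\alpha^n\max_a\sum_{s'}P_{\mathrm{hub}(s),s'}(a)J_k(s'). \tag{7}$$

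Since $1\le H-1\le n-1$, the vector $T^{H-1}J_k$ vanishes on the banks. All lookahead values at hubs are thus zero, and $\mu_{k+1}$ takes the first action there.

Let $\bar\mu$ be the policy that does this and acts unsafely at $z$. We have $\mu_{k+1}=\bar\mu$ whenever the maximum in (7) exceeds $\alpha^{-H}/(1-\alpha)$ at every hub. Fix a rule, and let $w_0,w_1,\dots$ be its designs along the history $\bar\mu,\bar\mu,\dots$. It suffices to find a trajectory under these designs along which those maxima always exceed this level and tend to infinity.

### E.1. Proof of Part (a)

Use one bank. At the hub of $i$, action $j$ leads to bank state $j$ with probability $(3+\sigma_j(i))/4\in[1/2,1]$. The designs $w_k$ are all equal. Let $j$ be a good index for this design.

Suppose the bank values $x$ satisfy $x(j)>2|x(i)|$ for all $i\ne j$. Then action $j$ attains (7) at every hub, and the maximum is at least $x(j)/2$. Constants are representable on the bank, so Lemma 1(b) shows that the next bank values are
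$$x'=\tfrac14\alpha^nx(j)\,(3\cdot\mathbf 1+Ge_j+\zeta),\qquad\|\zeta\|_\infty\le2.$$
Since $\alpha^nG>10$, we get $x'(j)>2x(j)$ and $x'(j)>2|x'(i)|$ for all $i\ne j$. A large positive multiple of $f_j$ is the required initial condition. ∎

### E.2. Proof of Part (b)

Use two banks, labeled $+$ and $-$. A *mode* is a pair $v=(v_+,v_-)$ with one index from each bank. Let $\Omega$ be the set of modes.

Our iterates will have one spike in each bank, and the ratio of the two heights will determine where the spikes move next. The argument combines two standard devices: a random graph with good expansion, and the interval-covering argument behind horseshoe maps.

**Step 1: a graph on the modes.** Let $K=1500$. There is a map $\Gamma:\Omega\times\{1,\dots,K\}\to\Omega$ with the following property. Whenever $\mathcal A,\mathcal B\subseteq\Omega$ both have density at least $1/32$, some $v\in\mathcal A$ and some $b$ satisfy $\Gamma(v,b)\in\mathcal B$. Indeed, a uniformly random map fails with probability at most $4^{|\Omega|}e^{-K|\Omega|/1024}<1$.

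**Step 2: the hub actions.** Put $\epsilon=K^{-4}$ and
$$t_b=-\frac12+\frac{b-1/2}{K},\qquad U_b=\Big[t_b-\frac1{4K},\,t_b+\frac1{4K}\Big]\subset\Big[-\frac12,\frac12\Big].$$
For a vector $x$ on the banks, define the linear functionals
$$A_v=\frac{x(+,v_+)+x(-,v_-)}2,\qquad B_v=\frac{x(+,v_+)-x(-,v_-)}2 .$$
Every hub has an action for each pair $(v,b)$. Write $v'=\Gamma(v,b)$. At the hub of $(\pm,i)$, we choose the transition probabilities of this action so that the expected next value of $x$ is
$$\frac{A_v}2+\frac{2t_bB_v-t_b^2A_v}{40}+\epsilon\,\sigma_{v'_\pm}(i)\big(A_v\pm4K(B_v-t_bA_v)\big). \tag{8}$$

This is a linear combination of $x(+,v_+)$ and $x(-,v_-)$. The last term contributes at most $4K\epsilon$ in absolute value to each coefficient. Each coefficient is thus within $1/64+4K\epsilon$ of $1/4$, and lies in $[0.23,0.27]$. So the probabilities are valid. This completes the instance, which does not depend on the rule.

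**Step 3: the maximizing action.** Say that $x$ has *type* $(v,h,t)$, where $h>0$ and $|t|\le1/2$, if $x(\pm,v_\pm)=h(1\pm t)$ and all other entries have absolute value at most $h/10$.

We claim that if $t\in U_b$, then $(v,b)$ maximizes (8) at every hub. For an action $(v,b')$, expression (8) is within $8K\epsilon h$ of
$$h\left(\frac12+\frac{t^2-(t-t_{b'})^2}{40}\right).$$
For $b'\ne b$ we have $(t-t_{b'})^2-(t-t_b)^2\ge1/(2K^2)$. Since $1/(80K^2)>16K\epsilon$, action $(v,b)$ beats $(v,b')$.

The value of $(v,b)$ is at least $0.49h$. An action with a different mode misses at least one spike, so its value is at most $0.27(1.5+0.1)h<0.49h$. This proves the claim.

**Step 4: one iteration.** Take $C=200K^4$, so that $\alpha^n\epsilon G\ge40$. Suppose $x$ has type $(v,h,t)$ with $t\in U_b$. Suppose also that both indices of $v'=\Gamma(v,b)$ are good for the current design in their respective banks. Put $p=4K(t-t_b)\in[-1,1]$.

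By Step 3, the target on bank $\pm$ is
$$\alpha^nh\big(\lambda(t)\mathbf 1+\epsilon(1\pm p)\sigma_{v'_\pm}\big),\qquad\lambda(t)=\frac12+\frac{2t_bt-t_b^2}{40}\in[0,1].$$
By Lemma 1(b), its fit is
$$x'=\alpha^nh\epsilon G\big((1\pm p)e_{v'_\pm}+\zeta_\pm\big),\qquad\|\zeta_\pm\|_\infty\le\frac{1+4\epsilon}{\epsilon G}\le\frac1{20}.$$

Let $h'=A_{v'}(x')$ and $t'=B_{v'}(x')/h'$. Then $h'\ge38h$, and all entries other than the two spikes have absolute value at most $h'/19$. Moreover,
$$t'=\frac{p+\eta_1}{1+\eta_2}\qquad\text{for some }|\eta_1|,|\eta_2|\le\frac1{20}.$$
Thus $x'$ has type $(v',h',t')$ whenever $|t'|\le1/2$.

Given $v$, $b$ and the design, the target is $h$ times a continuous function of $t$. So $t'$ is a continuous function of $t\in U_b$ alone. It is at most $-19/21$ at the left endpoint and at least $19/21$ at the right endpoint. Its range therefore contains $[-1/2,1/2]$.

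**Step 5: a path of good modes.** Let $\mathcal G_k$ be the set of modes whose two indices are good for $w_k$. By Lemma 1(b), it has density at least $1/16$.

Put $\mathcal A_0=\Omega$, and let $\mathcal A_{k+1}$ consist of the successors of $\mathcal A_k$ under $\Gamma$ that lie in $\mathcal G_k$. If $\mathcal A_k$ has density at least $1/32$, then by Step 1 its successors omit less than $1/32$ of $\Omega$. Hence $\mathcal A_{k+1}$ also has density at least $1/32$.

All these sets are therefore nonempty. König's lemma gives an infinite path with
$$v^{k+1}=\Gamma(v^k,b_k)\in\mathcal G_k\qquad(k\ge0).$$

**Step 6: the initial condition.** Let $F_k:U_{b_k}\to\mathbb R$ be the map $t\mapsto t'$ of Step 4 for $v^k$, $b_k$ and $w_k$. Its range contains $U_{b_{k+1}}$.

For each $N$, consider the points of $U_{b_0}$ whose successive images under $F_0,\dots,F_{N-1}$ lie in $U_{b_1},\dots,U_{b_N}$. This set is compact, and it is nonempty because preimages can be chosen backwards. The sets decrease with $N$, so they have a common point $t$.

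Initialize bank $\pm$ with $h_0(1\pm t)f_{v^0_\pm}/G$, where $0.49h_0>\alpha^{-H}/(1-\alpha)$. This vector is representable and has type $(v^0,h_0,t)$. By Steps 3 and 4, iterate $k$ has mode $v^k$ and height $h_k\ge38^kh_0$, and the maxima in (7) are at least $0.49h_k$.

The policy is therefore $\bar\mu$ at every iteration, and the rule does use the designs $w_k$. The iterates diverge, and every policy produced has loss $1/(1-\alpha)$. ∎
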